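\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{A Short Verification of Merton's Optimal Strategies under\\
Multivariate Affine Volterra Models with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Merton's problem for exponential, power and logarithmic utility in the multivariate
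Volterra--Heston model with jumps in the variance. Dro and Gnabeyeu obtained the optimal strategies
and values through backward stochastic differential equations with jumps. For the first two
utilities they assume that a Riccati--Volterra equation has a continuous solution, and that the jump
sizes and the integrated variance have exponential moments of sufficiently high order. We give a
short, self-contained proof of their three theorems under hypotheses implied by theirs. One use of
the stochastic Fubini theorem, at maturity, shows that the utility of the candidate wealth is the
claimed value times a stochastic exponential. Gronwall's lemma shows that this exponential is a
probability density, and under the resulting measure optimality follows from Jensen's inequality.
The proof needs no backward equation, transform formula or Novikov criterion. The exponential moment
of the integrated variance is used only for the moment bounds that make the candidate admissible,
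and the required order is explicit.
\end{abstract}

\tableofcontents

\section{Introduction}

Merton's problem \cite{Mer71} asks for the trading strategy that maximizes an investor's expected
utility. When volatility is stochastic the market is usually incomplete, but an affine structure
still leads to explicit answers. For power utility, Kraft \cite{Kra05} treated the Heston model, and
Kallsen and Muhle-Karbe \cite{KM10} treated Markovian affine models with jumps by martingale methods.

\medskip\noindent
The evidence that volatility is rough \cite{GJR18} drew attention to affine Volterra models
\cite{ALP19}, whose variance is in general neither Markovian nor a semimartingale. Han and Wong
\cite{HW21} solved Merton's problem in such a model with one asset. Aichinger and Desmettre
\cite{AD21} treated several assets and power utility. For general correlations they verify
optimality among bounded strategies by a calculus of resolvents. Gnabeyeu \cite{Gna26} covered
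exponential utility and time-dependent coefficients as well, using backward stochastic differential
equations (BSDEs) and the martingale optimality principle as in \cite{HIM05}. Consumption over an
infinite horizon is studied in \cite{AGHH26} by BSDEs and duality. None of these Volterra models has
jumps.

\medskip\noindent
Dro and Gnabeyeu \cite{DG26} added jumps to the variance, in the manner of \cite{BLP24}. Their main
results, Theorems 3.4 and 3.7, give the optimal strategy, a moment bound for the optimal wealth and
the value function for exponential and power utility. Their Theorem 3.8 treats the logarithm. For
each of the first two utilities they build a process from the adjusted forward variance curve, show
that it solves a Riccati BSDE with jumps, study its integrability, and derive from it a
supermartingale for every strategy. They rely on a Novikov criterion with jumps and on an
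exponential-affine transform formula, and they refer to \cite{Gna26} for the moment bounds and
admissibility.

\medskip\noindent
{\bf Main contributions.} We prove these three theorems, including the moment bounds and
admissibility, by a shorter route. As in \cite{DG26}, the variance process and a continuous solution
of the Riccati--Volterra equation are assumed to exist.
\begin{itemize}
\item[(i)] A single identity at maturity (Lemma~\ref{lem:id}) replaces both BSDEs. It says that the
utility of the candidate wealth equals the claimed value times $\Gamma_T$, where $\Gamma$ is an
explicit stochastic exponential. All other strategies are then compared with the candidate by
Jensen's inequality under the one measure $\Gamma_T\cdot\P$.
\item[(ii)] The martingale property of $\Gamma$ comes from a linear inequality for a first moment
(Lemma~\ref{lem:mart}). The comparison in (i) therefore needs the exponential moment of the jump
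sizes (Assumption~\ref{ass:psi}), but none of the integrated variance.
\item[(iii)] The exponential moment of the integrated variance (Assumption~\ref{ass:mom}) enters
only in one maximal estimate (Lemma~\ref{lem:max}). This gives admissibility for both utilities and
makes the condition ``$p$ sufficiently large'' of \cite{DG26} explicit.
\end{itemize}

\noindent
The tools are known, and our contribution is to reduce the whole verification to them. The Fubini
step is the one behind the affine transform formula \cite[Theorem~4.3]{ALP19},
\cite[Theorem~5]{BLP24}. Checking optimality through a density built from the candidate wealth is
the classical martingale method, used for instance in \cite{KM10}. For power utility our measure is
the finite-horizon form of the myopic probability of Guasoni and Robertson \cite{GR12}, who trace
that form to Kramkov and S\^irbu. Guasoni and Muhle-Karbe \cite{GM11} observed that a risk-neutral
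measure takes over this role for exponential utility, and our use of finite entropy in that case
follows \cite{DGRSSS02,Sch03}. Lemma~\ref{lem:mart} is a linear growth criterion of Bene\v{s} type
\cite{KL14}. Volterra versions appear in \cite[Lemma~7.3]{ALP19}, \cite[Lemma~6.1]{AJ21} and
\cite[Lemma~2]{BPS24}. Lemma~\ref{lem:max} is a variant of the H\"older--Doob estimate used in
\cite{HW21,AD21}.

\medskip\noindent
{\bf Organization of the Work.} Section~\ref{sec:model} describes the model.
Section~\ref{sec:results} states the hypotheses, compares them with those of \cite{DG26}, and states
the three theorems. Section~\ref{sec:proofs} contains the proofs.

\medskip\noindent
{\bf Notations.}

\smallskip\noindent
$\bullet$ We fix $T>0$ and a filtered probability space $(\Omega,\cF,(\cF_t)_{t\le T},\P)$
satisfying the usual conditions. The filtration may be larger than that of the driving noises.

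\smallskip\noindent
$\bullet$ $\cE$ is the stochastic exponential, $\langle\cdot,\cdot\rangle$ the predictable
covariation and $*$ the convolution on $[0,T]$. A process is of class D if its values at stopping
times $\tau\le T$ are uniformly integrable.

\smallskip\noindent
$\bullet$ We write $x^-=\max(-x,0)$, $h(x)=e^x-x-1$ and $h_\kappa(x)=h(\kappa x)/\kappa$. The letter
$C$ denotes a finite constant that may change from line to line, but depends neither on time nor on
the localization index $n$.

\section{Preliminaries: The affine Volterra model with jumps}\label{sec:model}

\subsection{The variance process}

Let $(B,B^\perp)$ be a $2d$-dimensional Brownian motion for $(\cF_t)$. Given
$\rho_1,\dots,\rho_d\in[-1,1]$, put $W^i=\rho_iB^i+\sqrt{1-\rho_i^2}\,B^{\perp,i}$ and
$\Sigma=\diag(\rho_1,\dots,\rho_d)$. The variance $V$ is a progressively measurable
$\R^d_+$-valued process such that, for each $t\le T$, almost surely
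\begin{equation}\label{eq:V}
V_t=g_0(t)+\int_0^tK(t-s)\,(DV_s\,ds+dM_s),\qquad
dM^i_t=\sigma_i(t)\sqrt{V^i_t}\,dW^i_t+\int_E\eta^i(e)\,\widetilde N(dt,de).
\end{equation}
Here $K=\diag(K_1,\dots,K_d)$ and $D\in\R^{d\times d}$. The input curve is
$g_0(t)=\varphi(t)V_0+(K*\mu)(t)$, with $\varphi$ and $\mu$ deterministic and $V_0$ possibly random.
The compensated measure is $\widetilde N(dt,de)=N(dt,de)-\xi(V_t,de)\,dt$, where $N$ is an
integer-valued random measure on $(0,T]\times E$ with compensator
\[
\xi(V_t,de)\,dt=\Big(\nu_0(de)+\sum_{i=1}^dV^i_t\,\nu_i(de)\Big)dt .
\]
Our $\sigma_i(t)$ is written $\sigma^v_i\varsigma^i(t)$ in \cite{DG26}. The following is in force
throughout. It is part of the standing hypotheses of \cite[Section~2]{DG26}.

\begin{assumption}\label{ass:model}
Each $K_i$ lies in $L^2([0,T])$ and each $\sigma_i$ is bounded and Borel. The measures
$\nu_0,\dots,\nu_d$ are finite and $\int_E|\eta|^2\,d\nu_k<\infty$ for all $k$. Finally,
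$\sup_{t\le T}\E|V_t|^2<\infty$.
\end{assumption}

\noindent
Put $\bar V_t=\sum_iV^i_t$ and $v_t=1+\bar V_t$. Then $M$ is a square-integrable martingale with
\begin{equation}\label{eq:growth}
d\langle M^i\rangle_t\le Cv_t\,dt .
\end{equation}
Solving \eqref{eq:V} for $g_0(t)$ shows that $\sup_{t\le T}\E|g_0(t)|<\infty$.

\subsection{The market}

There is a bond with deterministic short rate $r\in L^1([0,T])$, and there are $d$ stocks with
\[
dS^i_t=S^i_t\big(r(t)+\theta_iV^i_t\big)dt+S^i_t\sqrt{V^i_t}\,dB^i_t ,
\]
where the $\theta_i$ are constants. The market price of risk is
$\lambda_t=(\theta_i\sqrt{V^i_t})_{i\le d}$. A \emph{strategy} is a progressively measurable
$\R^d$-valued process $\alpha$ with $\int_0^T|\alpha_t|^2dt<\infty$ almost surely. It stands for
$\sqrt{\diag(V_t)}\,\pi_t$, where $\pi_t$ lists the amounts held in the stocks for exponential
utility, and the fractions of wealth for the other two utilities.

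\section{Merton's problem and the optimal strategies}\label{sec:results}

$\rhd$ \emph{Formulation and hypotheses.} Write $\E_0=\E[\,\cdot\mid V_0]$. For each utility we
define below the wealth $X^\alpha$, the expected utility $J(\alpha)$ and the admissible set $\cA$,
all as in \cite{DG26}. The value function is $\cV(x_0,V_0)=\sup_{\alpha\in\cA}J(\alpha)$, an
essential supremum if $V_0$ is random.

For exponential and power utility we also specify a number $\kappa>0$ and functions $F_i$. They
determine the Riccati--Volterra equation
\begin{equation}\label{eq:Ric}
\psi^i(t)=\int_0^tK_i(t-s)\,F_i\big(T-s,\psi(s)\big)\,ds,\qquad i=1,\dots,d,
\end{equation}
and the quantity
\begin{equation}\label{eq:Phi}
\Phi=\int_0^T\Big(\int_Eh_\kappa\big(\psi(T-t)^\top\eta\big)\,d\nu_0
+\sum_{i=1}^dF_i\big(t,\psi(T-t)\big)\,g^i_0(t)\Big)dt .
\end{equation}
Our $F_i$ includes the constant term that is displayed separately in \cite{DG26}.

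\begin{assumption}\label{ass:psi}
Equation \eqref{eq:Ric} has a solution $\psi\in C([0,T],\R^d)$ such that
\[
\sup_{t\le T}\int_Ee^{2\kappa\psi(t)^\top\eta}\,d\nu_k<\infty,\qquad k=0,\dots,d .
\]
\end{assumption}

\begin{assumption}[with exponent $p>1$]\label{ass:mom}
With $\delta=\max_i\sup_{t\le T}\big(\theta_i^2+\sigma_i(t)^2\psi^i(T-t)^2\big)$,
\[
\E\exp\Big(12p^2\delta\int_0^T\bar V_t\,dt\Big)<\infty .
\]
\end{assumption}

\begin{Remark}[The hypotheses of \cite{DG26} imply ours]
Assumption~3.1 of \cite{DG26} has two parts, each imposed for a sufficiently large $p$.

1. The first is $\int_E\exp(p\sup_t|\psi(t)^\top\eta|)\,d\nu_k<\infty$. For $p\ge2\kappa$ this gives
the bound in Assumption~\ref{ass:psi}. That bound is automatic when $\psi^\top\eta\le0$, so the
relaxed setting of \cite[Remark~3.2]{DG26} is covered too.

2. The second gives $\E\exp(a\int_0^T\bar V_t\,dt)<\infty$ for some $a\ge a(p)\delta$, where
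$a(p)\ge2(8p^2-2p)\ge12p^2$. Hence Assumption~\ref{ass:mom} holds with the same $p$. We shall need
$p>\max(1,\gamma)$ for exponential utility and $p>1/(1-\gamma)$ for power utility. The proofs in
\cite{DG26} use the larger values $p=2(1+\gamma^2)/\gamma$ (in Proposition~3.3) and
$p=4\max(1,\gamma/(1-\gamma))$ (in Lemma~5.1, applied to power utility).
\end{Remark}

\subsection{Optimal strategy for exponential utility}

Let $\gamma>0$, $x_0\in\R$ and $\zeta\in\R^d$. The investor owes
$\Xi=\int_0^T\zeta^\top V_t\,dt$ at maturity. Wealth solves
$dX^\alpha_t=r(t)X^\alpha_t\,dt+\alpha_t^\top(dB_t+\lambda_t\,dt)$ with $X_0^\alpha=x_0$, so its
forward value is
\begin{equation}\label{eq:Xexp}
\widehat X^\alpha_t:=e^{\int_t^Tr}X^\alpha_t
=\widehat x_0+\int_0^te^{\int_s^Tr}\alpha_s^\top(dB_s+\lambda_s\,ds),
\qquad\widehat x_0=e^{\int_0^Tr}x_0 .
\end{equation}
Put $J(\alpha)=-\frac1\gamma\E_0\big[e^{-\gamma(X^\alpha_T-\Xi)}\big]$. A strategy lies in $\cA$ if
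$e^{-\gamma\widehat X^\alpha}$ is of class D. Take $\kappa=\gamma$ and
\begin{equation}\label{eq:Fexp}
F_i(t,x)=\zeta_i-\frac{\theta_i^2}{2\gamma}-\theta_i\rho_i\sigma_i(t)x^i+(D^\top x)_i
+\frac\gamma2(1-\rho_i^2)\big(\sigma_i(t)x^i\big)^2+\int_Eh_\gamma(x^\top\eta)\,d\nu_i .
\end{equation}

\begin{Theorem}[{cf.\ \cite[Theorem~3.4]{DG26}}]\label{thm:exp}
Let Assumption~\ref{ass:psi} hold with \eqref{eq:Fexp}, and define
\[
\alpha^{*,i}_t=\frac1\gamma e^{-\int_t^Tr}
\big(\theta_i+\gamma\rho_i\sigma_i(t)\psi^i(T-t)\big)\sqrt{V^i_t}.
\]
\begin{itemize}
\item[(a)] For every $\alpha\in\cA$,
\[
J(\alpha)\le J(\alpha^*)=-\frac1\gamma\exp\big(-\gamma\widehat x_0+\gamma\Phi\big).
\]
\item[(b)] Suppose also that Assumption~\ref{ass:mom} holds with $p>\max(1,\gamma)$, and put
$p'=p/\max(1,\gamma)>1$. Then
\[
\E\Big[\sup_{t\le T}e^{-p'\gamma\widehat X^{\alpha^*}_t}\Big]<\infty .
\]
Consequently $\alpha^*$ is admissible and optimal, and $\cV(x_0,V_0)=J(\alpha^*)$.
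\end{itemize}
\end{Theorem}

\noindent{\bf Remark.} The restriction $\zeta_i\le\theta_i^2/(2\gamma)$ of \cite{DG26} is not needed.
The supermartingale step there also uses the bound $e^{\gamma Y}\le1$ for the solution $Y$ of the
BSDE. Since $Y_T=\Xi$, that bound requires $\Xi\le0$. Our proof does not use the sign of $\Xi$.

\subsection{Optimal strategy for power utility}

Let $\gamma\in(0,1)$ and $x_0>0$. Wealth is now
\begin{equation}\label{eq:Xpow}
X^\alpha_t=x_0\exp\Big(\int_0^tr(s)\,ds+\int_0^t\alpha_s^\top(dB_s+\lambda_s\,ds)
-\frac12\int_0^t|\alpha_s|^2ds\Big).
\end{equation}
Put $J(\alpha)=\frac1\gamma\E_0[(X^\alpha_T)^\gamma]$. A strategy lies in $\cA$ if
$\sup_{t\le T}X^\alpha_t$ has a finite moment of some order greater than one. Take $\kappa=1$ and
\begin{equation}\label{eq:Fpow}
F_i(t,x)=\frac{\gamma\theta_i^2}{2(1-\gamma)}+\frac{\gamma\theta_i\rho_i}{1-\gamma}\sigma_i(t)x^i
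+(D^\top x)_i+\frac12\Big(1+\frac{\gamma\rho_i^2}{1-\gamma}\Big)\big(\sigma_i(t)x^i\big)^2
+\int_Eh(x^\top\eta)\,d\nu_i .
\end{equation}
The condition $T<T_{\max}$ of \cite{DG26} ensures that $\psi$ exists on $[0,T]$, which is part of
Assumption~\ref{ass:psi}.

\begin{Theorem}[{cf.\ \cite[Theorem~3.7]{DG26}}]\label{thm:pow}
Let Assumption~\ref{ass:psi} hold with \eqref{eq:Fpow}, and define
\[
\alpha^{*,i}_t=\frac1{1-\gamma}\big(\theta_i+\rho_i\sigma_i(t)\psi^i(T-t)\big)\sqrt{V^i_t}.
\]
\begin{itemize}
\item[(a)] For every strategy $\alpha$, admissible or not,
\[
J(\alpha)\le J(\alpha^*)=\frac{x_0^\gamma}\gamma\exp\Big(\gamma\int_0^Tr(t)\,dt+\Phi\Big).
\]
\item[(b)] Suppose also that Assumption~\ref{ass:mom} holds with $p>1/(1-\gamma)$, and put
$p'=(1-\gamma)p>1$. Then
\[
\E\Big[\sup_{t\le T}\big(X^{\alpha^*}_t\big)^{p'}\Big]<\infty .
\]
Consequently $\alpha^*$ is admissible and optimal, and $\cV(x_0,V_0)=J(\alpha^*)$.
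\end{itemize}
\end{Theorem}

\subsection{Optimal strategy for logarithmic utility}

Wealth is again \eqref{eq:Xpow}. Put $J(\alpha)=\E_0[\log X^\alpha_T]$, and let $\cA$ consist of the
strategies with $\E\int_0^T|\alpha_t|^2dt<\infty$. Let $R_D$ be the resolvent of $-KD$, the unique
integrable matrix function on $[0,T]$ with $R_D*(KD)=(KD)*R_D=KD+R_D$. Every integrable kernel has
such a resolvent \cite[Chapter~2, Theorem~3.1]{GLS90}.

\begin{Theorem}[{cf.\ \cite[Theorem~3.8]{DG26}}]\label{thm:log}
Under Assumption~\ref{ass:model} alone, $\alpha^*=\lambda$ is admissible and optimal, and
\[
\cV(x_0,V_0)=\log x_0+\int_0^Tr(t)\,dt
+\frac12(\theta_1^2,\dots,\theta_d^2)\int_0^T\Big(I_d-\int_0^{T-t}R_D(s)\,ds\Big)g_0(t)\,dt .
\]
\end{Theorem}

\section{Proofs of the main results}\label{sec:proofs}

$\rhd$ \emph{Preliminaries.} Three lemmas serve exponential and power utility at once. The first
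does not involve the Riccati--Volterra equation.

\begin{Lemma}[Martingale property]\label{lem:mart}
Let $L$ be a square-integrable martingale with $L_0=0$, $\Delta L>-1$ and
$d\langle L\rangle_t\le Cv_t\,dt$. Then $\Gamma=\cE(L)$ is a positive martingale and
$\E\big[\Gamma_T\int_0^Tv_t\,dt\big]<\infty$.
\end{Lemma}

\begin{proof}
Put $A_t=\int_0^tv_s\,ds$, $\tau_n=\inf\{t:A_t\ge n\}\wedge T$ and $G_t=\Gamma_{t\wedge\tau_n}$.
Since $d\langle\Gamma\rangle=\Gamma_-^2\,d\langle L\rangle$, the process
$\Gamma^2e^{-\langle L\rangle}$ is a positive local martingale. Hence $\E G_\tau^2\le e^{Cn}$ for
all stopping times $\tau\le T$, and $G$ is a square-integrable martingale. In particular
$m(t):=\E[G_Tv_t]=\E[G_tv_t]$ is a bounded function of $t$.

By \eqref{eq:growth}, $2|d\langle L,M^i\rangle_s|\le d\langle L\rangle_s+d\langle M^i\rangle_s
\le Cv_s\,ds$. For fixed $t$, It\^o's isometry therefore gives
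\[
\E\Big[G_T\int_0^tK_i(t-s)\,dM^i_s\Big]
=\E\int_0^{t\wedge\tau_n}K_i(t-s)\,G_{s-}\,d\langle L,M^i\rangle_s
\le C\int_0^t|K_i(t-s)|\,m(s)\,ds .
\]
Also $\E[G_Tg_0(t)]=\E[g_0(t)]$ and $\E[G_T|DV_s|]\le Cm(s)$. Multiply \eqref{eq:V} by $G_T$, take
expectations and sum the coordinates:
\[
m(t)\le C+C\int_0^t\sum_i|K_i(t-s)|\,m(s)\,ds .
\]
By Cauchy--Schwarz, $m(t)^2\le C+C\int_0^tm(s)^2ds$, so $m\le C$ by Gronwall's lemma. Thus
$\E[\Gamma_{\tau_n}A_T]\le C$ for all $n$, and Fatou's lemma gives $\E[\Gamma_TA_T]\le C$. Finally,
$A_T\ge n$ on $\{\tau_n<T\}$, so
\[
1=\E\Gamma_{\tau_n}\le\E\Gamma_T+\tfrac1n\E[\Gamma_{\tau_n}A_T]\le\E\Gamma_T+C/n .
\]
The positive supermartingale $\Gamma$ therefore has $\E\Gamma_T=1$, and is a martingale.
\end{proof}

To treat the two utilities together, set
\[
(q,\ell)=(-1,\gamma\zeta)\ \text{ for exponential utility},\qquad
(q,\ell)=\Big(\frac\gamma{1-\gamma},0\Big)\ \text{ for power utility}.
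\]
Put $\phi(t)=\kappa\psi(T-t)$ and $f_i(t)=\kappa F_i(t,\psi(T-t))$. Reverse time in \eqref{eq:Ric}
and complete the square in \eqref{eq:Fexp} or \eqref{eq:Fpow}. In both cases the result is
\begin{align}
\phi(t)&=\int_t^TK(s-t)f(s)\,ds,\label{eq:phi}\\
f_i&=\ell_i+\frac q2(\theta_i+\rho_i\sigma_i\phi^i)^2+\frac12(\sigma_i\phi^i)^2+(D^\top\phi)_i
+\int_Eh(\phi^\top\eta)\,d\nu_i .\label{eq:f}
\end{align}
Under Assumption~\ref{ass:psi}, $f$ is bounded, because $0\le h(x)\le e^x+|x|$. Define
\[
\Lambda^i_t=\sigma_i(t)\phi^i(t)\sqrt{V^i_t},\qquad u_t(e)=\phi(t)^\top\eta(e),\qquad
\chi_t=\lambda_t+\Sigma\Lambda_t,\qquad I_t=\int_0^t\chi_s^\top(dB_s+\lambda_s\,ds),
\]
and $\Gamma=\cE(L)$, where
\[
L_t=q\int_0^t\chi_s^\top dB_s+\int_0^t\Lambda_s^\top dW_s
+\int_0^t\!\!\int_E\big(e^{u_s(e)}-1\big)\widetilde N(ds,de).
\]

\begin{Lemma}[The identity at maturity]\label{lem:id}
Under Assumption~\ref{ass:psi}, $\Q=\Gamma_T\cdot\P$ is a probability measure equivalent to $\P$,
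equal to $\P$ on $\cF_0$, and $\E^\Q\int_0^Tv_t\,dt<\infty$. There is a $\Q$-Brownian motion $B^\Q$
with
\begin{equation}\label{eq:BQ}
dB_t+\lambda_t\,dt=dB^\Q_t+(1+q)\chi_t\,dt .
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:id}
\int_0^T\ell^\top V_t\,dt+qI_T-\frac{q(1+q)}2\int_0^T|\chi_t|^2dt=\kappa\Phi+\log\Gamma_T .
\end{equation}
\end{Lemma}

\begin{proof}
Each of $|\chi_t|^2$, $|\Lambda_t|^2$ and $\int_E(e^{u_t}-1)^2\,\xi(V_t,de)$ is at most $Cv_t$. So
Lemma~\ref{lem:mart} applies and gives the claims about $\Q$. Since
$d\langle B,L\rangle=(q\chi+\Sigma\Lambda)\,dt=((1+q)\chi-\lambda)\,dt$, Girsanov's theorem gives
\eqref{eq:BQ} with $B^\Q=B-\langle B,L\rangle$.

The stochastic Fubini theorem \cite[Chapter~IV, Theorem~65]{Pro05} allows one to exchange a $dt$
integral with a semimartingale integral in $s$ for a deterministic integrand $k(t,s)$ with
$\sup_s\int_0^Tk(t,s)^2dt<\infty$. This holds for $k(t,s)=f_i(t)K_i(t-s)\mathbf 1_{\{s<t\}}$.
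Integrating \eqref{eq:V} against $f$ and using \eqref{eq:phi}, we obtain
\[
\int_0^Tf(t)^\top V_t\,dt=\int_0^Tf(t)^\top g_0(t)\,dt+\int_0^T\phi(t)^\top(DV_t\,dt+dM_t).
\]
Here $\phi^\top dM=\Lambda^\top dW+\int_Eu\,\widetilde N(dt,de)$, and \eqref{eq:f} gives
\[
f^\top V=\ell^\top V+\frac q2|\chi|^2+\frac12|\Lambda|^2+\phi^\top DV
+\int_Eh(u)\,\xi(V,de)-\int_Eh(u)\,d\nu_0 .
\]
The terms in $D$ cancel, and those in $g_0$ and $\nu_0$ add up to $\kappa\Phi$ by \eqref{eq:Phi}.
What remains is
\begin{equation}\label{eq:H}
\int_0^T\Big(\ell^\top V+\frac q2|\chi|^2\Big)dt=\kappa\Phi+H,
\end{equation}
where
\[
H=\int_0^T\Lambda^\top dW-\frac12\int_0^T|\Lambda|^2dt+\int_0^T\!\!\int_Eu\,\widetilde N(dt,de)
-\int_0^T\!\!\int_Eh(u)\,\xi(V,de)\,dt .
\]
The measure $N$ has finitely many points, since its compensator has finite expected mass. The
explicit formula for $\cE(L)$ and the relation $\Sigma\Lambda=\chi-\lambda$ give
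\[
\log\Gamma_T=H+q\int_0^T\chi^\top dB-\int_0^T\Big(\frac{q^2}2|\chi|^2+q\chi^\top\Sigma\Lambda\Big)dt
=H+qI_T-\Big(\frac{q^2}2+q\Big)\int_0^T|\chi|^2dt .
\]
Eliminating $H$ by \eqref{eq:H} yields \eqref{eq:id}.
\end{proof}

\noindent
As $\Q=\P$ on $\cF_0$, we have $\E_0[\Gamma_TY]=\E^\Q_0[Y]$ for every random variable $Y\ge0$. The
last lemma is used only for admissibility.

\begin{Lemma}[Maximal estimate]\label{lem:max}
Under Assumptions~\ref{ass:psi} and~\ref{ass:mom}, $\E[\sup_{t\le T}e^{bI_t}]<\infty$ whenever
$1\le|b|\le p/\max(1,\kappa)$.
\end{Lemma}

\begin{proof}
By Cauchy--Schwarz in $\R^2$, $|\chi|^2\le(1+\kappa^2)\delta\bar V$, and $|\lambda|^2$ obeys the same
bound. Also $(2b^2+|b|)(1+\kappa^2)\le6p^2$. With $Z=\cE\big(4b\int\chi^\top dB\big)$ we therefore
have
\[
e^{bI_t}=Z_t^{1/4}\exp\Big(\int_0^t\big(2b^2|\chi|^2+b\chi^\top\lambda\big)ds\Big)
\le\Big(\sup_{s\le T}Z_s\Big)^{1/4}\exp\Big(6p^2\delta\int_0^T\bar V_s\,ds\Big).
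\]
The first factor is in $L^2$, since the positive supermartingale $Z$ satisfies
$\P(\sup_sZ_s>x)\le1/x$. The second is in $L^2$ by Assumption~\ref{ass:mom}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

{\sc Step 1} (\emph{Value and comparison}). Here $q=-1$ and
$\gamma\widehat X^{\alpha^*}=\gamma\widehat x_0+I$. Identity \eqref{eq:id} reads
$\gamma\Xi-I_T=\gamma\Phi+\log\Gamma_T$, that is,
\[
e^{-\gamma(X^{\alpha^*}_T-\Xi)}=e^{-\gamma\widehat x_0+\gamma\Phi}\,\Gamma_T .
\]
This gives the stated value of $J(\alpha^*)$, and for every strategy $\alpha$,
\begin{equation}\label{eq:ratio}
J(\alpha)=J(\alpha^*)\,\E^\Q_0\big[e^{-\gamma(X^\alpha_T-X^{\alpha^*}_T)}\big].
\end{equation}
By \eqref{eq:Xexp} and \eqref{eq:BQ}, each $\widehat X^\alpha$ is a local martingale under $\Q$.
Since $\E^\Q\int_0^Tv_t\,dt<\infty$, the process $I=\int\chi^\top dB^\Q$ is a square-integrable
$\Q$-martingale, and $\Xi\in L^1(\Q)$. Also $\E^\Q|\Phi|=\E|\Phi|<\infty$. Hence
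$\log\Gamma_T=\gamma\Xi-I_T-\gamma\Phi$ lies in $L^1(\Q)$.

Now let $\alpha\in\cA$. The inequality $xy\le e^x+y\log y$, valid for $x\in\R$ and $y>0$, gives for
every stopping time $\tau\le T$
\[
\gamma\,\Gamma_T\,(\widehat X^\alpha_\tau)^-\le e^{-\gamma\widehat X^\alpha_\tau}
+\Gamma_T|\log\Gamma_T| .
\]
The right-hand sides are uniformly integrable under $\P$, so $(\widehat X^\alpha)^-$ is of class D
under $\Q$. By Fatou's lemma, the local martingale $\widehat X^\alpha$ is a $\Q$-supermartingale.
Thus $\E^\Q_0[X^\alpha_T]\le\widehat x_0=\E^\Q_0[X^{\alpha^*}_T]$. By Jensen's inequality the
expectation in \eqref{eq:ratio} is at least $1$. As $J(\alpha^*)<0$, this proves (a).

\smallskip\noindent
{\sc Step 2} (\emph{Admissibility}). We have
$e^{-p'\gamma\widehat X^{\alpha^*}_t}=e^{-p'\gamma\widehat x_0}e^{-p'I_t}$, so Lemma~\ref{lem:max}
with $b=-p'$ gives the bound in (b). In particular $e^{-\gamma\widehat X^{\alpha^*}}$ has an
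integrable supremum and is of class D. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:pow}}

{\sc Step 1} (\emph{Value and comparison}). Here $\alpha^*=(1+q)\chi$ and $\gamma(1+q)=q$. By
\eqref{eq:Xpow} and \eqref{eq:id},
\[
\big(X^{\alpha^*}_T\big)^\gamma=x_0^\gamma\,e^{\gamma\int_0^Tr+\Phi}\,\Gamma_T .
\]
This gives the stated value of $J(\alpha^*)$, and for every strategy $\alpha$,
\[
J(\alpha)=J(\alpha^*)\,\E^\Q_0\big[(X^\alpha_T/X^{\alpha^*}_T)^\gamma\big].
\]
By \eqref{eq:BQ}, $dB+\lambda\,dt=dB^\Q+\alpha^*dt$. Substituting this in \eqref{eq:Xpow} gives
$X^\alpha/X^{\alpha^*}=\cE\big(\int(\alpha-\alpha^*)^\top dB^\Q\big)$, a positive
$\Q$-supermartingale starting at $1$. By Jensen's inequality the last expectation is at most $1$,
which proves (a).

\smallskip\noindent
{\sc Step 2} (\emph{Admissibility}). By \eqref{eq:Xpow}, $(X^{\alpha^*}_t)^{p'}\le Ce^{pI_t}$.
Lemma~\ref{lem:max} with $b=p$ proves (b). \hfill$\Box$

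\subsection{Proof of Theorem~\ref{thm:log}}

For $\alpha\in\cA$ the Brownian integral in \eqref{eq:Xpow} is a martingale, so
\[
J(\alpha)=\log x_0+\int_0^Tr(t)\,dt
+\frac12\,\E_0\int_0^T\big(|\lambda_t|^2-|\alpha_t-\lambda_t|^2\big)dt .
\]
This is largest at $\alpha=\lambda$, which lies in $\cA$ by Assumption~\ref{ass:model}. The value is
then computed as in \cite{DG26}. By \eqref{eq:V}, the function $y(t)=\E_0[V_t]$ solves
$y=g_0+(KD)*y$. Convolving on the left with $R_D$ gives $(KD)*y=-R_D*g_0$, so $y=g_0-R_D*g_0$.
Integrating $\E_0|\lambda_t|^2=\sum_i\theta_i^2y^i(t)$ over $[0,T]$ gives the formula. \hfill$\Box$

\medskip\noindent
{\bf Concluding remark.} The auxiliary BSDE statements and the transform formula of
\cite[Propositions~3.3 and~3.6, Theorem~A.1]{DG26} are neither used nor reproved here. The proofs
above also make no use of complete monotonicity of $K$, of path regularity of $V$, or of uniqueness
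for \eqref{eq:V} and \eqref{eq:Ric}. Existence for these two equations remains a hypothesis, as it
is in \cite{DG26}.

\end{document}
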